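\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Concentration of estimated VC dimension by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Vapnik-Chervonenkis (VC) dimension of a family of classifiers can be
  estimated by fitting a one-parameter curve to simulation output.
  \citet{MSS} gave an exponential tail bound for this estimate, by an argument
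  built on covering numbers, chaining and peeling. We give a short proof that
  uses none of these. The curve is monotone in its parameter, and as a result
  all candidate dimensions on one side of the truth can be excluded at the cost
  of a single Chernoff bound. Hoeffding's lemma is the only inequality we
  quote. The resulting bound has better constants and holds for deviations of
  every size.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A risk bound tells a learner how far performance on the training data can be
trusted. Let $(Y_1,X_1),\ldots,(Y_n,X_n)$ be independent draws from a
distribution $\mu$ on $\{0,1\}\times\R^p$, and let $\F$ be a family of
classifiers $f:\R^p\to\{0,1\}$. The \emph{risk} and \emph{empirical risk} of
$f$ are
\[
  R_n(f)=\P_\mu(Y\neq f(X)),\qquad
  \widehat R_n(f)=\frac1n\sum_{i=1}^n I(Y_i\neq f(X_i)),
\]
with $I$ denoting an indicator. When $f$ is selected using the data, the
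relevant quantity is $\Delta_n=\sup_{f\in\F}|R_n(f)-\widehat R_n(f)|$. One
combinatorial parameter controls it for every $\mu$.

\begin{definition}[VC dimension]
  The \emph{VC dimension} $h^*$ of $\F$ is the supremum of the sizes of finite
  sets $S\subset\R^p$ on which $\F$ realizes all $2^{|S|}$ labelings.
\end{definition}

Put $GF(h,n)=(en/h)^h$ for $0<h\le n$, with the values $1$ at $h=0$ and $e^n$
for $h>n$, so that $GF$ is nondecreasing in $h$. The classical inequality of
\citet[Chapter 3]{Vapnik}, in the form used in \citep{MSS}, says that for all
$\rho>0$,
\begin{equation}
  \label{eq:vapnik}
  \P_\mu(\Delta_n>\rho)\le 4\,GF(h^*,2n)\exp\{-n\rho^2\}.
\end{equation}

Often $h^*$ is unknown. \citet{VLL} estimate it by running $m$ simulations at
each of $k$ sample sizes and fitting a curve by least squares. Call the result
$\widehat h$. Working in the regression model recalled in
Section~\ref{sec:estimation}, with $h^*\le M$, \citet[Theorem 1.3]{MSS} obtain
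\begin{equation}
  \label{eq:old}
  \P\bigl(|\widehat h-h^*|>\delta\bigr)\le
  13\exp\left\{-\frac{mkc_2\delta^2}{16c_3}\right\}
  \qquad\text{for }\delta>\frac{4}{\sqrt{2mk}}\max\{24c_1,29\}.
\end{equation}
Here $c_1$ comes from an entropy integral, $c_2$ measures how well the curves
for different dimensions are separated, and $c_3=2304$. Their argument bounds
local covering numbers, feeds them to a chaining lemma of \citet{Geer}, and sums
the outcome over dyadic shells. \citet{Mpoudeu} has questioned whether that
lemma suffices. For a related estimator with Gaussian errors, \citet{MC}
simplified the argument, but their bound decays only like the reciprocal of the
number of replications.

We prove the following strengthening of \eqref{eq:old}, for the same estimator,
the same model and the same $c_2$.

\begin{theorem}
  \label{thm:main}
  Assume the model \eqref{eq:model}, with $h^*\le M$. For every $\delta>0$, each
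  of the events $\{\widehat h>h^*+\delta\}$ and $\{\widehat h<h^*-\delta\}$ has
  probability at most $\varphi:=\exp\{-mkc_2\delta^2/2\}$. Hence
  \[
    \P\bigl(|\widehat h-h^*|>\delta\bigr)\le
    2\exp\left\{-\frac{mkc_2\delta^2}{2}\right\}.
  \]
\end{theorem}

Since $2\le 13$ and $2\le 16c_3$, this implies \eqref{eq:old} whatever the value
of $c_1$. The risk bound of \citep[Theorem 1.4]{MSS} improves along with it.
That bound involves the random quantity $\widehat h$, so we spell out what each
probability refers to.

\begin{theorem}
  \label{thm:bound}
  In the setting of Theorem~\ref{thm:main}, let the simulation be independent of
  the training data. With probability at least $1-\varphi$ over the simulation,
  \begin{equation}
    \label{eq:risk}
    \P_\mu(\Delta_n>\rho)\le 4\,GF(\widehat h+\delta,2n)\exp\{-n\rho^2\}
    \qquad\text{for all }\rho>0.
  \end{equation}
  If $\eta\in(0,1)$ is fixed and $\widehat\rho>0$ makes the right side of
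  \eqref{eq:risk} equal to $\eta$, then, over the simulation and the training
  data jointly, $\P(\Delta_n>\widehat\rho)\le\eta(1-\varphi)+\varphi$.
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. For one fixed
$h>h^*+\delta$, a Chernoff bound shows that $h$ fits as well as $h^*$ with
probability at most $\varphi$. That bound is Markov's inequality for a
likelihood ratio. As $h$ grows, the corresponding distributions increase
stochastically, and this is enough for the supremum of the likelihood ratios to
obey the same inequality.

Section~\ref{sec:estimation} describes the estimator and the model.
Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:discussion}
comments on their scope. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
  \centering
  \caption{Notation}
  \label{tab:notation}
  \begin{tabular}{|cl|}
    \hline\hline
    Symbol & Meaning\\
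    \hline
    $h^*$, $\widehat h$, $M$ & true dimension, its estimate, and a known upper bound\\
    $k$, $m$ & number of design points, and of runs at each one\\
    $\Phi_h(n)$ & the regression curve \eqref{eq:phi}\\
    $c(n,M)$, $c_2$ & separation constants \eqref{eq:sep}\\
    $\varphi$ & $\exp\{-mkc_2\delta^2/2\}$\\
    $\Lambda_\theta$, $Q_\theta$ & likelihood ratio and tilted law \eqref{eq:tilt}\\
    \hline\hline
  \end{tabular}
\end{table}

\section{Estimation}
\label{sec:estimation}

A rich family contains classifiers that do well on one sample and badly on
another. \citet{VLL} describe the expected size of the largest such gap, for two
samples of size $n$ and a family of dimension $h$, by the curve
\begin{equation}
  \label{eq:phi}
  \Phi_h(n)=
  \begin{cases}
    a\,\dfrac{\log(2n/h)+1}{n/h-a''}
    \left(\sqrt{1+\dfrac{a'(n/h-a'')}{\log(2n/h)+1}}+1\right) & 0<h\le 2n,\\[2ex]
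    1 & h>2n.
  \end{cases}
\end{equation}
As in \citep{MSS}, we take $a=0.16$, $a'=1.2$ and $a''=0.14927$. At $h=0$ we use
the limiting value $\Phi_0(n)=0$. Algorithm~\ref{alg:gen} measures the gap at
fixed design points $n_1,\ldots,n_k$, and the estimate is\footnote{We use only
  that $\widehat h$ is a random variable in $[0,M]$ which fits at least as well
  as $h^*$. Thus ties do not matter, and one may also minimize over the integers
  in $[0,M]$.}
\begin{equation}
  \label{eq:ls}
  \widehat h\in\argmin_{h\in[0,M]}\sum_{\ell=1}^k
  \bigl(\widehat\xi(n_\ell)-\Phi_h(n_\ell)\bigr)^2 .
\end{equation}

\begin{algorithm}[t]
  \caption{The simulation of \citet{VLL} at the design point $n_\ell$}
  \label{alg:gen}
  \begin{algorithmic}[1]
    \FOR{$i=1,\ldots,m$}
    \STATE Draw fresh labeled samples $W$ and $W'$, each of size $n_\ell$.
    \STATE Fit $\widehat f\in\F$ to $W$ together with a label-reversed copy of $W'$.
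    \STATE Record as $\widehat\xi_i(n_\ell)$ the absolute difference of the error
    rates of $\widehat f$ on $W$ and on $W'$.
    \ENDFOR
    \STATE Return $\widehat\xi(n_\ell)=m^{-1}\sum_{i=1}^m\widehat\xi_i(n_\ell)$.
  \end{algorithmic}
\end{algorithm}

The model of \citep[Section 2]{MSS} is that
\begin{equation}
  \label{eq:model}
  \text{the $mk$ variables $\widehat\xi_i(n_\ell)\in[0,1]$ are independent, and }
  \E[\widehat\xi_i(n_\ell)]=\Phi_{h^*}(n_\ell).
\end{equation}
Boundedness and independence come from the algorithm. The formula for the mean
is a premise, both here and in \citep{MSS}, where it appears as the statement
that the noise has mean zero.

Also following \citep{MSS}, let $c(n,M)\ge0$ be constants satisfying the
inequality below for all $h,h'\in[0,M]$, and let $c_2$ be their mean
square:\footnote{Requiring the inequality only for $h,h'<M$ is equivalent, by
  Lemma~\ref{lem:mono}.}
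\begin{equation}
  \label{eq:sep}
  c(n,M)\,|h-h'|\le|\Phi_h(n)-\Phi_{h'}(n)|,\qquad
  c_2=\frac1k\sum_{\ell=1}^k c^2(n_\ell,M).
\end{equation}

\section{Proof of results}
\label{sec:proof}

Apart from \eqref{eq:sep}, we need just one property of the curve.

\begin{lemma}
  \label{lem:mono}
  For each $n$, the map $h\mapsto\Phi_h(n)$ is nondecreasing on $[0,\infty)$.
\end{lemma}
\begin{proof}
  For $0<h\le2n$, put $t=n/h\ge1/2$ and $u=(\log(2t)+1)/(t-a'')>0$. Then
  \[
    \Phi_h(n)=a\bigl(u+\sqrt{u^2+a'u}\,\bigr),\qquad
    \frac{du}{dt}=-\frac{a''/t+\log(2t)}{(t-a'')^2}<0,
  \]
  so $\Phi_h(n)$ is positive and increasing for $h\in(0,2n]$. At $h=2n$ we have
  $u<1/0.35072$, and hence $\Phi_{2n}(n)<0.16\,(1+1.192)/0.35072=1$.
\end{proof}

Next we set up the likelihood ratios. Order $\R^k$ coordinatewise. A set
$A\subset\R^k$ is \emph{increasing} if $v\in A$ and $v\le v'$ imply $v'\in A$,
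and a \emph{chain} is a set in which any two points are comparable. Let $V$ be a
random vector in $\R^k$ with independent, bounded coordinates. For
$\theta\in\R^k$ define
\begin{equation}
  \label{eq:tilt}
  \Lambda_\theta(v)=\frac{e^{\theta\cdot v}}{\E[e^{\theta\cdot V}]},\qquad
  Q_\theta(A)=\E\bigl[\Lambda_\theta(V)\,I(V\in A)\bigr].
\end{equation}
Each $Q_\theta$ is a probability measure, and $Q_0$ is the law of $V$. It is a
classical fact about monotone likelihood ratios \citep{Lehmann} that raising
$\theta$ moves mass upward.

\begin{lemma}
  \label{lem:order}
  If $A$ is an increasing Borel set and $\theta\le\theta'$, then
  $Q_\theta(A)\le Q_{\theta'}(A)$.
\end{lemma}
\begin{proof}
  By independence, $Q_\theta$ is a product measure whose $\ell$th factor depends
  only on $\theta_\ell$. Raising one coordinate of $\theta$ at a time and using
  Fubini's theorem, we may assume $k=1$. Then $A$ is empty, all of $\R$, or an
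  upper half-line with some endpoint $b$. In the last case
  $Q_\theta(A)=\alpha/(\alpha+\beta)$, where
  $\alpha=\E[e^{\theta(V-b)}I(V\in A)]$ is nondecreasing in $\theta$ and
  $\beta=\E[e^{\theta(V-b)}I(V\notin A)]$ is nonincreasing.
\end{proof}

This ordering can replace the martingale property in the first-crossing proof of
Ville's inequality \citep{Ville}. Such a replacement goes back to \citet{NW}: in
their terminology, Lemma~\ref{lem:order} makes $\Lambda_\theta(V)$ a
demimartingale along any nondecreasing sequence of nonnegative vectors $\theta$.
For finite chains, the next lemma is therefore an instance of Ville's inequality
for demimartingales (see \citet[Lemma 2.3]{Ming}). We prove it directly.

\begin{lemma}
  \label{lem:max}
  If $\Theta\subset[0,\infty)^k$ is a chain and $K>0$, then
  $\P\bigl(\sup_{\theta\in\Theta}\Lambda_\theta(V)>K\bigr)\le 1/K$.
\end{lemma}
\begin{proof}
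  Suppose first that $\Theta$ consists of $\theta^1\le\dots\le\theta^N$. Put
  $\theta^0=0$, $A_0=\emptyset$ and
  \[
    A_j=\Bigl\{v:\max_{1\le i\le j}\Lambda_{\theta^i}(v)>K\Bigr\}.
  \]
  These sets are nested, and each is increasing because the $\theta^i$ are
  nonnegative. On $A_j\setminus A_{j-1}$ we have $\Lambda_{\theta^j}>K$. Using
  this and then Lemma~\ref{lem:order},
  \[
    K\,Q_0(A_j\setminus A_{j-1})
    \le Q_{\theta^j}(A_j)-Q_{\theta^j}(A_{j-1})
    \le Q_{\theta^j}(A_j)-Q_{\theta^{j-1}}(A_{j-1}).
  \]
  Summing over $j$ gives $K\,Q_0(A_N)\le Q_{\theta^N}(A_N)\le1$.

  In general, continuity in $\theta$ lets us take the supremum over a countable
  dense subset of $\Theta$. The event is then a nested union of events of the
  kind just bounded.
\end{proof}

It remains to see that a poor estimate forces a large likelihood ratio.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
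  We may assume $c_2>0$, since otherwise $\varphi=1$. Write $\|\cdot\|$ for the
  Euclidean norm, define
  \[
    \epsilon=\bigl(\widehat\xi(n_\ell)-\Phi_{h^*}(n_\ell)\bigr)_{\ell=1}^k,\qquad
    g_h=\bigl(\Phi_h(n_\ell)-\Phi_{h^*}(n_\ell)\bigr)_{\ell=1}^k,
  \]
  and take $V=\epsilon$ in \eqref{eq:tilt}. Hoeffding's lemma \citep{Hoeffding}
  states that $\E[e^{s(T-\E T)}]\le e^{s^2/8}$ for any random variable
  $T\in[0,1]$ and any real $s$. Applied to each of the $mk$ independent runs, it
  gives $\E[e^{\theta\cdot\epsilon}]\le e^{\|\theta\|^2/(8m)}$. Consequently
  \[
    \log\Lambda_{2mg_h}(v)\ge 2m\,g_h\cdot v-\frac m2\|g_h\|^2
    \qquad\text{for all $h$ and $v$.}
  \]
  By \eqref{eq:ls}, $\|\epsilon-g_{\widehat h}\|^2\le\|\epsilon\|^2$, that is,
  $2g_{\widehat h}\cdot\epsilon\ge\|g_{\widehat h}\|^2$. Together with
  \eqref{eq:sep}, this yields
  \begin{equation}
    \label{eq:key}
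    \log\Lambda_{2mg_{\widehat h}}(\epsilon)\ge\frac m2\|g_{\widehat h}\|^2
    \ge\frac{mkc_2}{2}(\widehat h-h^*)^2 .
  \end{equation}

  By Lemma~\ref{lem:mono}, $\Theta=\{2mg_h:h^*\le h\le M\}$ is a chain in
  $[0,\infty)^k$. If $\widehat h>h^*+\delta$, then \eqref{eq:key} gives
  $\sup_{\theta\in\Theta}\Lambda_\theta(\epsilon)>1/\varphi$. By
  Lemma~\ref{lem:max}, this has probability at most $\varphi$.

  For $\widehat h<h^*-\delta$, use $V=-\epsilon$ and the nonnegative chain
  $\{-2mg_h:0\le h\le h^*\}$. Changing both signs leaves the likelihood ratio in
  \eqref{eq:key} unchanged, so the same bound holds.
\end{proof}

The passage to risk bounds is the conditioning argument of \citep{MSS}.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
  The event $B=\{h^*\le\widehat h+\delta\}$ depends only on the simulation, and
  $q=\P(B^c)\le\varphi$ by Theorem~\ref{thm:main}. On $B$, \eqref{eq:risk}
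  follows from \eqref{eq:vapnik} and the monotonicity of $GF$. Conditioning on
  the simulation fixes $\widehat\rho$ and does not change the law of the
  training data. Therefore
  $\P(\Delta_n>\widehat\rho)\le\eta(1-q)+q\le\eta(1-\varphi)+\varphi$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the concentration of $\widehat h$ from the fact that the curves
$\Phi_h$ never cross. One telescoping sum does the work of the entropy integral,
the chaining lemma and the peeling device. No upper Lipschitz bound on
$h\mapsto\Phi_h(n)$ is needed. This matters, because $\Phi_h(n)$ is of order
$\sqrt{h\log(1/h)}$ as $h\to0$, so no such bound holds on all of $[0,M]$.

Exponential bounds for nonlinear least squares and related estimators are
available for much wider classes of models; see \citet{SD} and \citet{GS}. Our
argument is confined to ordered families. In method it is closest to
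\citet{Ming}, who use demi-supermartingales to bound a supremum over a betting
parameter with no loss relative to Markov's inequality. The tools in
Lemmas~\ref{lem:order} and~\ref{lem:max} are thus known. Our contribution is to
notice that, through \eqref{eq:key}, they settle this least squares problem.

\citet{SCL} let the number of runs vary with the design point, and the extension
of \eqref{eq:old} to such designs was raised in \citep{MSS}. Suppose the counts
$m_\ell$ are fixed in advance and $\widehat h$ minimizes
$\sum_\ell m_\ell(\widehat\xi(n_\ell)-\Phi_h(n_\ell))^2$. Up to a term free of
$h$, this is the criterion \eqref{eq:ls} with every run listed as its own design
point. We never required the design points to be distinct, so
Theorem~\ref{thm:main} with $m=1$ gives
\[
  \P\bigl(|\widehat h-h^*|>\delta\bigr)\le
  2\exp\Bigl\{-\frac{\delta^2}{2}\sum_{\ell=1}^k m_\ell\,c^2(n_\ell,M)\Bigr\}.
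\]
This does not cover designs tuned on the same runs that are used in the fit.

Finally, like \eqref{eq:old}, our results control simulation error within the
model \eqref{eq:model}. Some assumption linking the simulation to $h^*$ is
unavoidable: if all simulated features equal one point, the output reveals only
how $\F$ behaves at that point. Whether $\Phi_{h^*}$ describes the mean for a
given family and simulation law is a separate question, which we have not
addressed.

\begin{thebibliography}{99}

\bibitem[Golubev and Spokoiny(2009)]{GS}
Y.~Golubev and V.~Spokoiny.
Exponential bounds for minimum contrast estimators.
\emph{Electronic Journal of Statistics}, 3:712--746, 2009.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lehmann(1955)]{Lehmann}
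E.~L. Lehmann.
Ordered families of distributions.
\emph{Annals of Mathematical Statistics}, 26:399--419, 1955.

\bibitem[McDonald et~al.(2011)]{MSS}
D.~J. McDonald, C.~R. Shalizi, and M.~Schervish.
Estimated VC dimension for risk bounds.
arXiv:1111.3404, 2011.

\bibitem[Ming et~al.(2026)]{Ming}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith.
Combining e-values using demi-supermartingales.
arXiv:2603.10329, 2026.

\bibitem[Mpoudeu(2017)]{Mpoudeu}
M.~T. Mpoudeu.
\emph{Use of Vapnik-Chervonenkis Dimension in Model Selection}.
PhD thesis, University of Nebraska, 2017. arXiv:1808.06684.

\bibitem[Mpoudeu and Clarke(2019)]{MC}
M.~Mpoudeu and B.~Clarke.
Model selection via the VC dimension.
\emph{Journal of Machine Learning Research}, 20:1--26, 2019. arXiv:1808.05296.

\bibitem[Newman and Wright(1982)]{NW}
C.~M. Newman and A.~L. Wright.
Associated random variables and martingale inequalities.
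\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
59:361--371, 1982.

\bibitem[Shao et~al.(2000)]{SCL}
X.~Shao, V.~Cherkassky, and W.~Li.
Measuring the VC-dimension using optimized experimental design.
\emph{Neural Computation}, 12:1969--1986, 2000.

\bibitem[Sieders and Dzhaparidze(1987)]{SD}
A.~Sieders and K.~Dzhaparidze.
A large deviation result for parameter estimators and its application to
nonlinear regression analysis.
\emph{Annals of Statistics}, 15:1031--1049, 1987.

\bibitem[van~de Geer(2000)]{Geer}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem[Vapnik(2000)]{Vapnik}
V.~Vapnik.
\emph{The Nature of Statistical Learning Theory}.
Springer, second edition, 2000.

\bibitem[Vapnik et~al.(1994)]{VLL}
V.~Vapnik, E.~Levin, and Y.~LeCun.
Measuring the VC-dimension of a learning machine.
\emph{Neural Computation}, 6:851--876, 1994.

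\bibitem[Ville(1939)]{Ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}
\end{document}
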